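\documentclass[aps,pre,onecolumn,eqsecnum]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}

\title{Poisson statistics of the pooled singular values\\ of products of truncated random unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A product of independent Haar-distributed $N\times N$ matrices, each truncated by $\delta N$ rows and columns, models a monitored quantum circuit. Its singular values $\sigma$ repel one another. We ask for the statistics of the \textit{pooled} spectrum, formed by the exponents $\lambda=-\ln\sigma^2$ of all partial products of one infinite chain. For unitary matrices with $\delta N=1$ we prove that the positive exponents are exactly a Poisson process of rate $N(N-1)/2$, for every $N$. If that chain acts on an arbitrary initial density matrix, the pooled spectrum is distributed as that of $N(N-1)/2$ independent two-level systems, one for each pair of initial eigenvalues. For orthogonal ($\beta=1$) or unitary ($\beta=2$) matrices with $\delta N\ll N$ and a maximally mixed initial state, the number of positive exponents in any interval of length $\gg\delta N/N$ has the large deviations of shot noise with effective charge $2/(\beta\,\delta N)$. At fixed $\delta N$, smooth linear statistics tend for $N\to\infty$ to white noise with this Fano factor. In the exactly Poissonian case we also obtain a finite-$N$ version of the Erlang formula for the singular-value moments.
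\end{abstract}
\maketitle

\section{Introduction}

Suppose that a quantum system is repeatedly scrambled and then tested for presence in a small subspace. As long as every test fails, it evolves by a product of truncated random unitary matrices. This is one of the simplest models of purification by measurement \cite{Bul24,DeL24,Bee25}. Beenakker \cite{Bee25} studied $L$ matrices of size $N$ and truncation depth $\delta N$, for large $N$ at fixed $\tau=L\delta N/N$, and recognized the Erlang delay function of queueing theory in the singular-value moments. Lee \cite{Lee26} has since proved that formula for $\delta N=1$, for unitary and orthogonal matrices alike.

These works consider one length $L$ at a time. Here we follow a single realization of the chain from $L=1$ to $\infty$, mark the exponents $\lambda=-\ln\sigma^2$ of every partial product on one axis, and ask which point process results. Two effects compete: exponents with the same $L$ repel, while those with adjacent $L$ interlace and therefore fluctuate together. It is familiar that a superposition of many \textit{independent} spectra looks Poissonian on the scale of its mean spacing \cite{Ros60}, but such a superposition stays rigid on long scales. If the order-$N$ spectra that overlap at a given $\lambda$ were independent, a smooth linear statistic would have a variance of order $N$, far below its mean of order $N^2$.

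We find that for unitary matrices with $\delta N=1$ the two effects cancel exactly, in all correlation functions, at all distances, and for every $N$. This is a special case of a factorization over pairs of eigenvalues of an arbitrary initial state (Theorem \ref{th_pairs}). For orthogonal matrices and for deeper truncations we obtain a bound on the cumulant generating function, valid at finite $N$ and uniform along the whole $\lambda$ axis (Theorem \ref{th_charge}). It shows that for $\delta N\ll N$ the counts in intervals much longer than $\delta N/N$ have the large deviations of independent packets of size
\begin{equation}
q=\frac{2}{\beta\,\delta N},\label{qdef}
\end{equation}
where $\beta=1$ for ${\rm O}(N)$ and $\beta=2$ for ${\rm U}(N)$. At fixed $\delta N$ the same $q$ governs the Gaussian fluctuations of smooth statistics (Theorem \ref{th_clt}).

The closest earlier work is by Borodin, Gorin, and Strahov \cite{Bor20}. Building on Ref.\ \cite{Kie16}, they showed that the singular values of a unitary chain, \textit{labeled} by $L$, are a determinantal limit of a Schur process. Such processes are tied to queues by the Robinson--Schensted--Knuth correspondence \cite{Bar01,OCo02,OCo03}. For the maximally mixed initial state this gives a second route to the exact Poisson law, explained in Sec.\ \ref{sec_queue}, although we have not found that law stated. Gaussian fluctuations of labeled spectra of matrix products were studied in Refs.\ \cite{Gor22,Ahn22}.

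Our main argument needs no correlation kernel, which is why it reaches the orthogonal group. It is a change of variables, in the spirit of Johansson's and Shcherbina's treatments of log-gases \cite{Joh98,Shc14}, applied to all partial products at once. The factorization over pairs has a combinatorial precursor in Postnikov's count of shifted tableaux with a given diagonal \cite{Pos09}, which rests on the same volume formula for interlacing arrays.

The paper is organized as follows. Sec.\ \ref{sec_model} defines the pooled spectrum and Sec.\ \ref{sec_change} derives the identity on which the main results rest. The exact Poisson law follows in Sec.\ \ref{sec_poisson} and the effective charge in Sec.\ \ref{sec_charge}. The queue and the Erlang formula are the subject of Sec.\ \ref{sec_queue}. Open points are collected in Sec.\ \ref{sec_conclude}.

\section{Pooled spectrum}
\label{sec_model}

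\subsection{Formulation as a chain of random projections}

Let $U_1,U_2,\ldots$ be independent and Haar distributed in ${\rm O}(N)$ or ${\rm U}(N)$, and let $1\leq\delta N<N$. The first $\delta N$ columns $u_a^{(L)}$ of $U_L$ define
\begin{equation}
P_L=\openone-\sum_{a=1}^{\delta N}|u_a^{(L)}\rangle\langle u_a^{(L)}|,\qquad B_L=P_LB_{L-1}P_L.
\end{equation}
The unnormalized initial state $B_0$ is a fixed Hermitian matrix (real if $\beta=1$) with eigenvalues $b_1,\ldots,b_N\in[0,1]$. For $B_0=\openone$ the eigenvalues of $B_L$ are the squared singular values of the product of the truncations of $U_{n+1}^\dagger U_n^{\vphantom\dagger}$, $n<L$, which are again independent Haar matrices \cite{Bul24,Bee25}. This holds simultaneously for all $L$.

A \textit{level} is a number $\lambda=-\ln s$, with $s$ a nonzero eigenvalue of one of $B_1,B_2,\ldots$. The \textit{pooled spectrum} is the collection of all levels, with multiplicity. Physically, it belongs to the block matrix $\bigoplus_{L\geq1}B_L$. Up to normalization, this is the joint state of the system and a counter that displays $L$, when copies are fed into the same measurement sequence at a constant rate and discarded upon detection.

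We call a real function $V(\lambda)$ \textit{admissible} if $V(-\ln s)$ extends to a smooth function of $s\in[0,1]$ that vanishes at $s=0$. Examples are smooth functions of compact support and $e^{-p\lambda}$ with $p=1,2,\ldots$. An admissible function obeys $|V|\leq ce^{-\lambda}$ on $\lambda\geq0$. Since
\begin{equation}
\E\Tr B_L=(1-\delta N/N)^L\Tr B_0,\label{meantrace}
\end{equation}
almost surely $B_L\to0$ and the linear statistic
\begin{equation}
Z[V]=\sum_{\rm levels}V(\lambda)
\end{equation}
converges absolutely. We abbreviate
\begin{equation}
M=\tfrac12N(N-1),\qquad\theta=\beta/2,\qquad\text{so that}\quad 1/q=\theta\,\delta N.
\end{equation}

\subsection{Removal of one vector}

The step from $B_{L-1}$ to $B_L$ consists of $\delta N$ compressions. In the $a$-th of these a matrix $Y$ on a space of dimension $n=N-a+1$ is compressed to the orthogonal complement of $u_a^{(L)}$. Given the past, this vector is uniform on the unit sphere of that space. After the last compression $\delta N$ zeros are appended to the spectrum.

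If $Y$ has eigenvalues $s_1<\cdots<s_n$, the compressed matrix has eigenvalues $s_1<\mu_1<s_2<\cdots<\mu_{n-1}<s_n$, with the Dixon--Anderson density \cite{Bar01,For05}
\begin{equation}
{\cal P}(\mu|s)=\frac{\Gamma(n\theta)}{\Gamma(\theta)^n}\,\Delta(\mu)\,\Delta(s)^{1-2\theta}\prod_{i,j}|s_i-\mu_j|^{\theta-1},\qquad\Delta(s)=\prod_{i<j}(s_j-s_i).\label{DA}
\end{equation}

To each compression we attach a signed measure of total mass one, and its tail,
\begin{equation}
\nu=\sum_i\delta_{s_i}-\sum_j\delta_{\mu_j},\qquad\chi(x)=\nu\bigl((x,\infty)\bigr).
\end{equation}
By interlacing, $\chi(x)\in\{0,1\}$, also for degenerate spectra. It is the amount by which the number of eigenvalues above $x$ drops. Summing over compressions, we have for $x>0$ and $L_0\geq0$
\begin{equation}
\sum_{L>L_0}\sum_{a=1}^{\delta N}\chi_{L,a}(x)\leq\#\{\text{eigenvalues of $B_{L_0}$ above $x$}\}\leq N.\label{budget}
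\end{equation}
This bound will control the error terms, however long the chain.

\section{Change of variables}
\label{sec_change}

\subsection{A single compression}

Given an admissible $V$, define on $[0,1]$
\begin{equation}
\Phi(s)=s\exp\int_{-\ln s}^\infty\bigl(e^{V(\lambda)}-1\bigr)d\lambda,\qquad
K(x,y)=\ln\frac{\Phi(x)-\Phi(y)}{x-y},\qquad g(x)=K(x,x)=\ln\Phi'(x).\label{Phidef}
\end{equation}
The function $\Phi$ is smooth, with $\Phi(0)=0$, $\Phi'(0)=1$, and $s\Phi'/\Phi=e^{V}>0$. Hence $K$ is smooth and symmetric on $[0,1]^2$, and
\begin{equation}
K(0,0)=0,\qquad g(s)-K(s,0)=V(-\ln s).\label{gKV}
\end{equation}
For any list of eigenvalues, or for a matrix with these eigenvalues, we write $H(s)=\sum_{i<j}K(s_i,s_j)$.

An increasing map preserves interlacing. The normalization of ${\cal P}(\,\cdot\,|\Phi(s))$ therefore says that
\begin{equation}
J=\frac{{\cal P}\bigl(\Phi(\mu)|\Phi(s)\bigr)}{{\cal P}(\mu|s)}\prod_j\Phi'(\mu_j)\qquad\text{satisfies}\qquad\E[J|s]=1.\label{EJ}
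\end{equation}
From Eq.\ \eqref{DA},
\begin{equation}
\ln J=H(\mu)+\sum_jg(\mu_j)+(1-2\theta)H(s)+(\theta-1)\sum_{i,j}K(s_i,\mu_j).\label{lnJ1}
\end{equation}
This expression is continuous in $(s,\mu)$, and $\mu$ depends continuously on $Y$. So $\E[J|s]=1$ extends to degenerate spectra, with $J$ defined by Eq.\ \eqref{lnJ1}.

To deal with the mixed sum we introduce
\begin{equation}
A=\frac12\int g\,d\nu-\frac12\iint K\,d\nu\,d\nu=\sum_{i,j}K(s_i,\mu_j)-H(s)-H(\mu)-\sum_jg(\mu_j),\label{Adef}
\end{equation}
in terms of which
\begin{equation}
\ln J=\theta\Bigl[H(\mu)-H(s)+\sum_jg(\mu_j)\Bigr]+(\theta-1)A.\label{lnJ2}
\end{equation}

Although $A$ contains of order $n^2$ terms, it is bounded independently of $n$. Because $\nu$ has unit mass,
\[
2A=\iint_{x'<y'}\bigl[g(x')+g(y')-2K(x',y')\bigr]d\nu(x')\,d\nu(y').
\]
The bracket is twice the integral of $K_{xy}=\partial_x\partial_yK$ over $x'<x<y<y'$. Exchanging the integrations gives
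\begin{equation}
A=\iint_{0<x<y<1}K_{xy}(x,y)\,[1-\chi(x)]\,\chi(y)\,dx\,dy.\label{Aint}
\end{equation}

\subsection{The whole chain}

Let $s^{0}$ be the spectrum of $B_{L-1}$, let $s^{a}$ be the spectrum after $a$ compressions, and put $G_a=\sum_ig(s_i^a)$. Then
\[
G_{a-1}-G_a=\int_0^1g'\chi_{L,a}\,dx,\qquad H(B_L)=H(s^{\delta N})+\delta N\sum_iK(s_i^{\delta N},0).
\]
We sum Eq.\ \eqref{lnJ2} over $a$, using Eq.\ \eqref{gKV} and
\[
\sum_{a=1}^{\delta N}G_a=\delta N\,G_{\delta N}+\sum_{a=1}^{\delta N}(a-1)(G_{a-1}-G_a).
\]
The result is
\begin{align}
\sum_{a}\ln J_{L,a}&=\theta\bigl[H(B_L)-H(B_{L-1})\bigr]+\frac1q\sum_{\text{levels of }B_L}V(\lambda)+\sum_ar_{L,a},\\
r_{L,a}&=\theta(a-1)\int_0^1g'\chi_{L,a}\,dx+(\theta-1)A_{L,a}.\label{rdef}
\end{align}
By Eqs.\ \eqref{budget} and \eqref{Aint}, the remainder $R=\sum_{L,a}r_{L,a}$ converges absolutely. It obeys the deterministic bound
\begin{equation}
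|R|\leq N\left[\theta(\delta N-1)\int_0^1|g'|\,dx+(1-\theta)\iint_{0<x<y<1}|K_{xy}|\,dx\,dy\right],\label{Rbound}
\end{equation}
as do its partial sums.

The product of all factors $J$ up to step $L$ has mean one. For $L\to\infty$ it tends to $\exp\bigl(Z[V]/q+R-\theta H(B_0)\bigr)$, since $H(B_L)\to0$. Fatou's lemma and Eq.\ \eqref{Rbound} show that $e^{Z[V]/q}$ is integrable for every admissible $V$. This includes $ce^{-\lambda}$, with $c$ chosen such that $ce^{-\lambda}\geq|V|$. The products are dominated by a constant times $\exp(Z[ce^{-\lambda}]/q)$, so the limit may be taken inside the expectation. We arrive at the identity
\begin{equation}
\E\,e^{Z[V]/q+R}=\prod_{i<j}\left(\frac{\Phi(b_i)-\Phi(b_j)}{b_i-b_j}\right)^{\beta/2},\label{master}
\end{equation}
valid for $\beta=1,2$, all $1\leq\delta N<N$, all $B_0$, and all admissible $V$. For $b_i=b_j$ the quotient is $\Phi'(b_i)$.

As a check on the remainder, take $\beta=1$, $\delta N=1$, $B_0=\openone$, and expand Eq.\ \eqref{master} to first order in $V=\epsilon e^{-2\lambda}$. This gives
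\[
\sum_{L\geq1}\E\Tr B_L^2=\tfrac34N(N-1)+\tfrac14(N-W),\qquad W=\sum_{L\geq1}\E\langle u^{(L)}|B_{L-1}|u^{(L)}\rangle^2.
\]
The closed linear recursion for $\E\Tr B_L^2$ and $\E(\Tr B_L)^2$ gives independently $W=N(N+2)/(2N+1)$, and the value $\frac12N(N+W)-N$ for the left-hand side. The two expressions agree.

\section{Exact Poisson statistics}
\label{sec_poisson}

For $\beta=2$ and $\delta N=1$ both terms in Eq.\ \eqref{rdef} vanish. The identity \eqref{master} then determines the pooled spectrum completely.

\begin{theorem}\label{th_pairs}
Let $\beta=2$, $\delta N=1$, $N\geq2$. For each pair $i<j$ let $\xi_{ij}$ be uniform between $b_i$ and $b_j$, and let $\eta_{ij}^{(1)},\eta_{ij}^{(2)},\ldots$ be uniform in $(0,1)$, all independent. The nonzero eigenvalues of $B_1,B_2,\ldots$, taken together, have the same distribution as the nonzero terms of the $M$ sequences
\begin{equation}
\xi_{ij},\quad\xi_{ij}\eta_{ij}^{(1)},\quad\xi_{ij}\eta_{ij}^{(1)}\eta_{ij}^{(2)},\quad\ldots\label{cascade}
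\end{equation}
taken together. In particular, for $B_0=\openone$ the pooled spectrum consists of $M$ levels at $\lambda=0$ and a Poisson process of rate $M=N(N-1)/2$ on $\lambda>0$.
\end{theorem}

\textit{Proof.} Given $\xi_{ij}=e^{-\lambda_0}$, the levels of the sequence \eqref{cascade} are $\lambda_0$ and a Poisson process of unit rate on $(\lambda_0,\infty)$. The conditional average of $\exp\sum V(\lambda)$ is therefore
\[
e^{V(\lambda_0)}\exp\int_{\lambda_0}^\infty(e^V-1)\,d\lambda=\Phi'(\xi_{ij}).
\]
This also holds for $\xi_{ij}=0$, when there are no levels. Averaging over $\xi_{ij}$ gives the $(i,j)$ factor in Eq.\ \eqref{master}, where now $q=1$ and $R=0$. The two point processes thus have the same Laplace functional on smooth functions of compact support, and hence the same law. $\square$

For $N=2$ the sequence \eqref{cascade} is just the succession of nonzero eigenvalues of $B_1,B_2,\ldots$. The theorem therefore says that, once the labels $L$ are erased, a monitored $N$-level system has the spectrum of $M$ independent monitored two-level systems, prepared in the states $\operatorname{diag}(b_i,b_j)$.

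The flat density for $B_0=\openone$ implies the sum rules
\begin{equation}
\sum_{L\geq1}\E\Tr B_L^p=M(1+1/p)\quad(p>0),\qquad-\sum_{L\geq1}\E\Tr B_L\ln B_L=M.\label{sumrule}
\end{equation}
The second can be compared with the entropy reduction $\delta{\cal S}=-\ln\tau+e^\tau(\tau-1)\Gamma(0,\tau)-\gamma_{\rm Euler}$ of Ref.\ \cite{Bee25}. For large $N$ it requires $\int_0^\infty e^{-\tau}(\delta{\cal S}+\tau)\,d\tau=1/2$, which is indeed the value of this integral.

\section{Effective charge}
\label{sec_charge}

\subsection{Counting statistics}

A charge $n$ that arrives in independent packets of size $q$, with mean $\bar n$, has $\ln\E e^{tn/q}=(\bar n/q)(e^t-1)$. We now compare the number of levels in an interval with this shot-noise formula. Norms $\|\cdot\|_1$ refer to the real $\lambda$ axis, and $C_\kappa$ denotes constants that depend only on $\kappa$.

\begin{theorem}\label{th_charge}
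Let $\beta\in\{1,2\}$ and $1\leq\delta N<N$.

(a) For every $B_0$ and every smooth $V$ of compact support with $|V|\leq\kappa$,
\begin{equation}
\Bigl|\ln\E e^{Z[V]/q}-\frac\beta2\sum_{i<j}K(b_i,b_j)\Bigr|\leq C_\kappa N\left[\delta N\bigl(\|V\|_1+\|V'\|_1\bigr)+\int_0^\infty\min\left(\frac{\|V\|_1}{r^2},\frac{\|V'\|_1}{r},\|V''\|_1\right)dr\right].\label{smoothbound}
\end{equation}

(b) Let $B_0=\openone$, let $n(I)$ be the number of levels in any interval $I\subset(0,\infty)$ of length $0<\ell<\infty$, and put $\bar n=M\ell/\delta N$. For $|t|\leq\kappa$,
\begin{equation}
\Bigl|\ln\E e^{tn(I)/q}-\frac{\bar n}{q}(e^t-1)\Bigr|\leq C_\kappa|t|N\bigl[\delta N(1+\ell)+\ln(2+N\ell)\bigr].\label{countbound}
\end{equation}

(c) In the setting of (b), let $N\to\infty$ with $\delta N/N\to0$ and $N\ell/\delta N\to\infty$. The position of $I$ may depend on $N$ in any way. Then for fixed $z>1$,
\begin{equation}
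\lim\,\frac q{\bar n}\ln\Prob\bigl[n(I)\geq z\bar n\bigr]=-(z\ln z-z+1),\label{LDP}
\end{equation}
and the same limit holds for $\Prob[n(I)\leq z\bar n]$ with $0<z<1$.
\end{theorem}

\textit{Proof of (a).} By Eq.\ \eqref{master} it suffices to estimate the two integrals in Eq.\ \eqref{Rbound}. The first is at most $\|V'\|_1+C_\kappa\|V\|_1$, because $g(e^{-\lambda})=V(\lambda)+\int_\lambda^\infty(e^V-1)$.

For the second we start from
\[
K_{xy}=\frac{\Phi'(x)\Phi'(y)}{[\Phi(x)-\Phi(y)]^2}-\frac1{(x-y)^2},
\]
and substitute $y=e^{-\lambda}$, $x=e^{-\lambda-r}$, so that $dx\,dy=xy\,d\lambda\,dr$. Let $\psi=e^V$, let $\psi_0$ and $\psi_1$ be its values at $\lambda$ and $\lambda+r$, and let $\bar\psi$ be its average between these points. All three lie in $[e^{-\kappa},e^\kappa]$. Since $\Phi(y)/\Phi(x)=e^{\bar\psi r}$,
\begin{equation}
xyK_{xy}=\frac{\psi_0\psi_1}{4\sinh^2(\bar\psi r/2)}-\frac1{4\sinh^2(r/2)}
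=\frac{\psi_0\psi_1-\bar\psi^2}{\bar\psi^2r^2}-\bigl[\psi_0\psi_1w(\bar\psi r)-w(r)\bigr].\label{split}
\end{equation}
Here $w(r)=r^{-2}-[2\sinh(r/2)]^{-2}$, which satisfies $|w|+|rw'|\leq C/(1+r^2)$.

At fixed $r$, each of $|\psi_0-1|$, $|\psi_1-1|$, $|\bar\psi-1|$ has a $\lambda$ integral of at most $C_\kappa\|V\|_1$. The bracket in Eq.\ \eqref{split} is bounded by their sum times $C_\kappa/(1+r^2)$. It therefore contributes at most $C_\kappa\|V\|_1$.

For the other term we use three estimates,
\begin{equation}
\int|\psi_0\psi_1-\bar\psi^2|\,d\lambda\leq C_\kappa\min\bigl(\|V\|_1,\;r\|V'\|_1,\;r^2\|V''\|_1\bigr).\label{three}
\end{equation}
The first follows from the integrals just given. The second follows from $|\psi_0\psi_1-\bar\psi^2|\leq C_\kappa\int_\lambda^{\lambda+r}|V'|$. For the third, write $\psi_0\psi_1=\frac14(\psi_0+\psi_1)^2-\frac14(\psi_0-\psi_1)^2$. The trapezoidal rule and the Cauchy--Schwarz inequality give
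\[
\bigl|\tfrac12(\psi_0+\psi_1)-\bar\psi\bigr|\leq r\int_\lambda^{\lambda+r}|\psi''|,\qquad(\psi_0-\psi_1)^2\leq r\int_\lambda^{\lambda+r}\psi'^2.
\]
Now integrate over $\lambda$ and use $\int V'^2=-\int VV''\leq\kappa\|V''\|_1$. Dividing Eq.\ \eqref{three} by $r^2$ and integrating over $r$ completes the proof of (a).

\textit{Proof of (b).} For $B_0=\openone$ the main term in Eq.\ \eqref{smoothbound} is
\begin{equation}
\theta MK(1,1)=\theta M\Bigl[V(0)+\int_0^\infty(e^V-1)\,d\lambda\Bigr].\label{K11}
\end{equation}
The product $P_L\cdots P_1$ preserves the norm of a vector precisely when every factor fixes that vector. So there are almost surely $n_0=\sum_{L\geq1}(N-L\delta N)_+$ levels at zero, where $(x)_+=\max(x,0)$. Comparison with $M=\sum_{k\geq1}(N-k)_+$ gives $0\leq\theta M-n_0/q\leq N\delta N$. We may thus remove the zero levels from $Z[V]$ and the term $V(0)$ from Eq.\ \eqref{K11}, with an error of at most $N\delta N|V(0)|$.

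Put $\epsilon=\min(\ell/4,1/N)$. Choose smooth functions $0\leq h_-\leq1_I\leq h_+\leq1$ that differ from the indicator $1_I$ only within $\epsilon$ of its endpoints, with
\[
\|h_\pm\|_1\leq2\ell,\qquad\|h_\pm'\|_1\leq2,\qquad\|h_\pm''\|_1\leq C/\epsilon.
\]
The quantity $\ln\E e^{tn(I)/q}$ lies between the corresponding quantities for the sums of $V=th_\pm$ over positive levels. Their main terms differ from $\theta M\ell(e^t-1)=(\bar n/q)(e^t-1)$ by at most $C_\kappa|t|M\epsilon\leq C_\kappa|t|N$. The integral in Eq.\ \eqref{smoothbound} is at most $C|t|[2+\ln(\ell/\epsilon)]$. This proves (b).

\textit{Proof of (c).} Under the stated conditions $\bar n/q=\theta M\ell\to\infty$, and the right-hand side of Eq.\ \eqref{countbound} is $o(\bar n/q)$. Hence $(q/\bar n)\ln\E e^{tn(I)/q}\to e^t-1$ for every real $t$. This limit is finite and differentiable, so the G\"artner--Ellis theorem \cite{Dem98} gives a large-deviation principle for $n(I)/\bar n$ at speed $\bar n/q$. Its rate function is the Legendre transform $z\ln z-z+1$. $\square$

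The error in Eq.\ \eqref{countbound} does not depend on where the interval lies. The theorem therefore also covers levels produced by chains far longer than those of the double-scaling regime $L\simeq N/\delta N$.

\subsection{Gaussian fluctuations}

Typical fluctuations of $Z$ are of order $N$, the same order as the bound on the remainder. To resolve them we show that the remainder is self-averaging.

\begin{theorem}\label{th_clt}
Let $\beta\in\{1,2\}$, $B_0=\openone$, and let $\delta N$ and an admissible $f$ be fixed. For $N\to\infty$,
\begin{equation}
\frac{Z[f]-\E Z[f]}{\sqrt{M/\delta N}}\longrightarrow{\cal N}\Bigl(0,\;q\int_0^\infty f^2\,d\lambda\Bigr)
\end{equation}
in distribution, with convergence of the variance.
\end{theorem}

\textit{Proof.} Take $V=\epsilon f$ with $\epsilon=tq/\sqrt{M/\delta N}$. Then $K=\epsilon K_1+{\cal O}(\epsilon^2)$ in $C^2([0,1]^2)$, with $K_1$ independent of $N$ and $t$. The remainder $R=R[K]$ is linear in $K$, and $|R[K]|\leq CN\|K\|_{C^2}$. So $R[K]=\epsilon R[K_1]+{\cal O}(1/N)$. Expanding Eq.\ \eqref{K11} to second order, we find from Eq.\ \eqref{master} that
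\[
X=\frac{Z[f]+qR[K_1]-(M/\delta N)\bigl[f(0)+\int_0^\infty f\bigr]}{\sqrt{M/\delta N}}\qquad\text{satisfies}\qquad\E e^{tX}\to\exp\Bigl(\tfrac12qt^2\int_0^\infty f^2\Bigr)
\]
for all real $t$. Thus $X$ converges to the stated Gaussian, with all moments. It remains to prove that $\operatorname{Var}R[K_1]=o(N^2)$.

We make two reductions. First, $K_1$ may be replaced by a symmetric polynomial that is close to it in $C^2$, which changes $R/N$ by an arbitrarily small amount. Second, we may keep only the terms with $L\leq\tau_0N$, for a large fixed integer $\tau_0$. By Eq.\ \eqref{budget} the other terms total at most $C\Tr B_{\tau_0N}$ in absolute value, and by Eq.\ \eqref{meantrace} this has mean square at most $C^2N^2e^{-\tau_0}$.

For a polynomial kernel, Eq.\ \eqref{Adef} shows that $r_{L,a}$ is a fixed polynomial in finitely many of the moments
\[
\int x^p\,d\nu=\Tr Y^p-\Tr\bigl[(\openone-|u\rangle\langle u|)Y\bigr]^p,
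\]
where $Y$ and $u$ are the matrix and the vector of that compression. These moments are in turn fixed polynomials in the numbers $\langle u|Y^k|u\rangle\in[0,1]$, $k\leq p$. Given $Y$, of dimension $n=N-a+1$, such a number has mean $n^{-1}\Tr Y^k$ and variance at most $2/n$. By interlacing, $\Tr Y^k$ differs from $\Tr B_{L-1}^k$ by at most $\delta N$.

Replacing one projector changes $B_{L-1}$ by at most $4\delta N$ in trace norm, and hence changes $\Tr B_{L-1}^k$ by at most $4k\delta N$. The Efron--Stein inequality gives $\operatorname{Var}\Tr B_{L-1}^k={\cal O}(L)$. It follows that $\operatorname{Var}r_{L,a}={\cal O}(1/N)$, uniformly for $L\leq\tau_0N$. The sum of these ${\cal O}(N)$ terms has standard deviation ${\cal O}(\sqrt N)$, as required. $\square$

Since $M/\delta N$ is the leading-order density of levels, the limit is white noise with Fano factor $q$. Orthogonal and unitary chains have the same limiting density \cite{Bee25,Lee26}, but the orthogonal chain has twice the noise.

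\section{Relation to queues}
\label{sec_queue}

Throughout this section $\beta=2$, $\delta N=1$, and $B_0=\openone$.

\subsection{Restoring the labels}

The labels $L$ can be put back by reading $\lambda$ as time. Consider stations $L=1,2,\ldots$ in series, and customers $k=1,\ldots,N-1$. Customer $k$ starts at station $k$ and leaves each station for the next after an independent exponential service time of rate $k$. Let $t_k(L)$ be its arrival time at station $L$, with $t_k(L)=0$ for $L\leq k$.

With positive probability no two customers ever share a station. Indeed, the faster customers start in front, so by the law of large numbers this holds from a widely spaced configuration, and such a configuration can be reached without meetings.

\begin{theorem}\label{th_queue}
Conditioned on no two customers ever sharing a station, the arrival times $\{t_k(L)\}_k$ are distributed as the levels of $B_L$, jointly for all $L\geq1$.
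\end{theorem}

\textit{Proof.} We use the Doob transform for interlaced exponential walks, cf.\ Refs.\ \cite{OCo03,Den23}. First let all customers enter at station 1, at distinct times $0\leq t_{N-1}(1)<\cdots<t_1(1)$. In the variables $s_k=e^{-t_k(L)}$ and $\mu_k=e^{-t_k(L+1)}$, with $s_0=0$, the unconditioned transition density is $\prod_kk\mu_k^{k-1}/s_k^k$. No meeting at station $L$ means $s_{k-1}<\mu_k<s_k$. On this set the density \eqref{DA} for the spectrum $(0,s_1,\ldots,s_{N-1})$ equals
\[
\frac{h(\mu)}{h(s)}\prod_k\frac{k\mu_k^{k-1}}{s_k^k},\qquad h(s)=\prod_{1\leq j<k}(1-s_j/s_k).
\]
So, up to step $L$, the law of the matrix chain is the law of the customers restricted to no meeting and weighted by $h(s(L))/h(s(1))$. We have $0\leq h\leq1$ on that event, and $h(s(L))\to1$ almost surely because $t_k(L)/L\to1/k$. By dominated convergence, the matrix chain started from a $B_1$ with nonzero eigenvalues $e^{-t_k(1)}$ has the conditioned law.

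Now take $t_k(1)=(N-1-k)\epsilon$ and let $\epsilon\to0$. The matrix $B_1$ tends to a projector of rank $N-1$, and the chain depends continuously on it. If there has been no meeting when customer 1 enters, then customer $k$ has reached at least station $k$. Equality for all $k$ takes $d=(N-1)(N-2)/2$ moves, and occurs without meetings with probability at least $c\epsilon^d$. The other configurations need more moves and have total probability ${\cal O}(\epsilon^{d+1})$. By the Markov property, the conditioned process tends to the one in the theorem. $\square$

The positive part of the pooled spectrum is thus the stream of all service completions. O'Connell \cite{OCo03} represents the conditioned customers by a queueing transformation of independent Poisson streams, which conserves the total number of events. Combined with Theorem \ref{th_queue}, this gives a second derivation of the rate $1+2+\cdots+(N-1)=M$ Poisson law.

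\subsection{Erlang formula at finite \textit{N}}

In this picture
\[
\E\Tr(B_L^p-B_{L+1}^p)=\E\sum_k\bigl[e^{-pt_k(L)}-e^{-pt_k(L+1)}\bigr]
\]
is the probability that station $L$ is busy at an independent exponential time of rate $p$. For integer $p\leq N$ this probability is the tail of a sum of $p$ independent stages of equal mean, a discrete form of Erlang's distribution.

\begin{theorem}\label{th_erlang}
For an integer $1\leq p\leq N$, let $T_p$ be the sum over $i=1,\ldots,p$ of a Bernoulli variable of mean $i/p$ and a geometric variable on $\{0,1,\ldots\}$ of mean $(N-i)/p$, all independent. Then for every $L\geq0$,
\begin{equation}
\E\Tr B_L^p=\E\,(T_p-L)_+.\label{stages}
\end{equation}
\end{theorem}

\textit{Proof.} The first step is the usual evaluation of moments through eigenfunctions of the chain, as in Refs.\ \cite{Gor22,Ahn22}. For $0\leq k<N$, let $\Delta_k(s)$ be the Vandermonde determinant $\det[s_i^j]_{0\leq j<N}$ with the exponent $k$ replaced by $k+p$. Then $\sum_is_i^p=\sum_k\Delta_k/\Delta$.

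Evaluate $\Delta_k/\Delta$ on the spectrum $(0,\mu)$ and integrate it row by row against Eq.\ \eqref{DA}. The result is $k/(k+p)$ times its value on $s$. At $s=(1,\ldots,1)$ its value is $c_k=\prod_{j\neq k}(k+p-j)/(k-j)$, by Weyl's dimension formula. Hence
\[
\E\Tr B_L^p=\sum_{k=0}^{N-1}c_k\Bigl(\frac k{k+p}\Bigr)^L,\qquad\text{with }0^0=1.
\]

The same coefficients appear in the partial fraction expansion
\[
F(z)=\prod_{i=1}^p\frac{z+i}{z+i-N}=\prod_{j=0}^{N-1}\frac{z+p-j}{z-j}=1+\sum_k\frac{pc_k}{z-k}.
\]
At $z=-p/(1-y)$, with $0<y<1$, the first product is the generating function of $T_p$,
\[
F=\prod_{i=1}^p\frac{p-i(1-y)}{p+(N-i)(1-y)}=\E\,y^{T_p}.
\]
Therefore
\[
\sum_{L\geq0}y^L\,\E\Tr(B_L^p-B_{L+1}^p)=\sum_k\frac{pc_k}{p+k(1-y)}=\frac{1-\E\,y^{T_p}}{1-y}=\sum_{L\geq0}y^L\Prob(T_p>L).
\]
Equating coefficients and summing from $L$ to $\infty$ gives Eq.\ \eqref{stages}. $\square$

The variable $T_p$ has mean $N$ and variance $N(N-1)/p$, in agreement with the sum rule \eqref{sumrule}. For $N\to\infty$ the ratio $T_p/N$ becomes a sum of $p$ exponential stages of rate $p$. If $i<p$ stages are complete at time $\tau$, the mean remaining time is $1-i/p$. So for $L/N\to\tau$,
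\begin{equation}
\frac1N\E\Tr B_L^p\to e^{-p\tau}\sum_{i=0}^{p-1}\Bigl(1-\frac ip\Bigr)\frac{(p\tau)^i}{i!},
\end{equation}
which is the formula of Refs.\ \cite{Bee25,Lee26}.

\section{Conclusion}
\label{sec_conclude}

Our main results follow from the identity \eqref{master}. It has two ingredients: interlacing is invariant under increasing maps, and at most $N$ eigenvalues can ever cross a given threshold. For unitary matrices with $\delta N=1$ the remainder in that identity vanishes, and the pooled spectrum decomposes into independent two-level contributions. In the other cases the remainder is small enough to fix the large deviations for $\delta N\ll N$, and the Gaussian fluctuations at fixed $\delta N$, through the single number $q=2/(\beta\,\delta N)$.

Outside the exactly Poissonian case, two points remain open. Our central limit theorem concerns smooth statistics, and we have not extended it to the count in a sharp interval. Also, Eq.\ \eqref{countbound} does not determine the statistics on intervals of length $\delta N/N$ or less. On the much smaller scale $\delta N/N^2$ of the pooled level spacing we expect the levels to arrive one at a time, with unit Fano factor, but we have no proof of this. What function describes the crossover from charge $1$ to charge $q$?

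\end{document}
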